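\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{ppt}{Proposition}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{notat}{Notation}

\begin{document}

\title[Optimal filtering of a drifting covariance]{Asymptotically optimal filtering of a drifting covariance matrix and the limits of weighted shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotically optimal estimator of a covariance matrix that drifts while it is sampled, when the dimension $n$ is proportional to the number of samples. The covariance follows Brownian motion on the positive definite cone, at an arbitrary speed. We prove that the Bayes filter is, to any accuracy, a fixed noncommutative polynomial in the prior mean and the sample covariances of finitely many time windows. The Bayes risk therefore converges, and it is attained to any fixed accuracy in $O(n^3)$ operations. We also prove that non-linear shrinkage of a weighted sample covariance never attains it, for any bounded weights, even with oracle eigenvalues. The posterior is a non-convex multi-matrix model, which we control through plurisubharmonicity. The results hold for real and for complex data.
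\end{abstract}

\maketitle

\section*{Introduction}
When the dimension is comparable to the number of samples, the usual way to estimate a covariance matrix is to keep the sample eigenvectors and correct the sample eigenvalues. Ledoit and Péché \cite{LP} found the limit of the best correction. It was extended to other noise models in \cite{BABP}, turned into an explicit estimator in \cite{LW}, and quantified in \cite{LinPan}. For i.i.d.\ Gaussian samples and a rotation-invariant prior, this approach loses nothing: the sample covariance is sufficient, and the posterior mean commutes with it.

In many applications the covariance moves while the samples are collected. The common response is to discount old samples and then shrink \cite{PPK,TZ}. Our starting point is the work of Oriol \cite{Oriol}, who computed the asymptotic shrinkage formulas for general weights. In that theory all samples still share one covariance, so the motion that calls for weights is absent. Ding and Zheng \cite{DZ} allow GARCH dynamics, but their target is the long-run covariance. Empirical studies report that non-linear shrinkage can be beaten on non-stationary data \cite{BC,BCL}.

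In filtering theory, exponential weights are justified by their optimality for a scalar random walk observed in noise \cite{Muth}. Uhlig \cite{Uhlig} designed a matrix-beta dynamics for which the covariance filter is again an exponential average; see also \cite{WC}. This relies on exact conjugacy. For other dynamics, such as Wishart stochastic volatility, the posterior is explored by Monte Carlo or approximated by moment matching \cite{PG,FW}. We know of no non-conjugate hidden covariance dynamics for which an efficient filter has been proved optimal in the proportional regime.

Two questions thus remain. What is the best estimator of the \emph{current} covariance? Is it obtained by weighting and shrinking? We answer both for the matrix analogue of the random walk, namely Brownian motion on the cone of positive definite matrices.
\begin{itemize}
\item The Bayes filter is approximated, uniformly in the data, by trace polynomials in the sample covariances of finitely many time windows, with coefficients and degree independent of the dimension (Theorem \ref{main}). The Bayes risk has a limit, which polynomial estimators approach (Theorem \ref{risk}). No smallness of the drift or of the signal is assumed.
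\item Shrinkage of a weighted sample covariance stays a fixed amount above this limit, and adding a double commutator improves it (Theorem \ref{gap}).
\end{itemize}

The obstacle is that the posterior is a random matrix model with many noncommuting external fields. Large-$n$ limits of such models are mainly understood for small interactions \cite{GMS} or under convexity \cite{Dab,Jekel,GJNP}. The closest result is due to Jekel \cite{Jekel}, who approximated conditional expectations by trace polynomials for uniformly convex potentials, and we borrow his notion of approximation. For additive denoising of a single matrix, polynomial estimators were compared with the Bayes estimator in \cite{Sem}. Convexity is not available here. Already for $n=1$ the log-normal density is not log-concave, and taking logarithms repairs this only for $n=1$, since $A\mapsto y^*e^Ay$ is not convex in higher dimension.

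We use instead that, for complex data, the value function of the filtering problem is \emph{plurisubharmonic} in a square root of the precision matrix. This follows from Berndtsson's complex Prékopa theorem \cite{Ber98,Ber06}. The same function is concave in the precision matrix, and the two facts together bound its Hessian independently of $n$. As in the theory of forward-backward equations \cite{Del}, such a bound allows one to solve the problem over any time horizon. The real case is then deduced from the complex one by a stability estimate.

\section{Notation, definitions and hypotheses}

\begin{notat}[Matrices]
Vectors and matrices are real ($\beta=1$) or complex ($\beta=2$). For an $n\times n$ matrix $A$, we write $\tau(A)=\frac1n\tr A$, $\|A\|_2^2=\tau(A^*A)$, and $\|A\|$ for the operator norm. Self-adjoint matrices carry the Loewner order and the inner product $\tau(AA')$, in which gradients are taken. We set $\kappa=\beta n^2/2$. The letter $H$ denotes a self-adjoint Brownian motion with
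\[
\E[\tau(AH_t)\,\tau(A'H_t)]=t\,\tau(AA')/\kappa\qquad(A,A'\text{ self-adjoint}).
\]
Thus $H_1$ is a GOE or GUE matrix with limiting spectrum $[-2,2]$.
\end{notat}

\begin{as}
Fix $0\le t_0<T<\infty$.
\begin{itemize}
\item[H1:] The population covariance solves $d\Sigma_t=\Sigma_t^{1/2}\,dH_t\,\Sigma_t^{1/2}$ on $[0,T]$.
\item[H2:] We observe $Y=(y_1,\dots,y_N)$, where $y_j=\Sigma_{t_j}^{1/2}z_j$ and $t_j=t_0+j(T-t_0)/N$. The $z_j$ are independent standard Gaussian vectors, independent of $H$.
\item[H3:] $n/N\to c\in(0,\infty)$.
\item[H4:] $\Sigma_0$ is deterministic, its spectrum lies in a fixed interval $[h_1,h_2]\subset(0,\infty)$, and its empirical spectral distribution converges.
\end{itemize}
\end{as}

\begin{rmk}
The process in H1 is Brownian motion on the positive definite cone \cite{NRW}, normalized to be a martingale. Its dynamics is invariant under every linear change of coordinates, and it is the diffusion limit of the Wishart random walk. Both its eigenvalues and its eigenvectors move. Any drift speed is covered by rescaling $t_0$ and $T$. When sampling starts, the covariance has a matrix log-normal prior with mean $\Sigma_0$ and spread $t_0$.
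\end{rmk}

\begin{notat}[Weighted and window sample covariances]
For weights $w\in\R_+^N$ and an interval $J$, let
\[
B_w=\frac1n\sum_{j=1}^N w_jy_jy_j^*,\qquad B_J=\frac1n\sum_{t_j\in J}y_jy_j^* .
\]
We denote by $\mathbf B^{(m)}$ the tuple of the $B_J$ over the $2^m$ dyadic subintervals of $(t_0,T]$ of generation $m$.
\end{notat}

\begin{notat}[Polynomials]
A \emph{polynomial} is a real linear combination of words in noncommuting self-adjoint variables. A \emph{trace polynomial} is a real linear combination of terms $p_0\,\tau(p_1)\cdots\tau(p_l)$, where the $p_i$ are words. The coefficients never depend on $n$.
\end{notat}

\begin{dft}[Bayes filter]
The risk of a random matrix $A$ is $\Risk_n(A)=\E\|A-\Sigma_T\|_2^2$. Among all functions of $Y$, it is minimized by the Bayes filter $\hat\Sigma=\E[\Sigma_T\,|\,Y]$. The posterior is defined for every $Y$ by Bayes' formula.
\end{dft}

\section{Asymptotic form of the Bayes filter and optimal risk}
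Our main result describes the whole posterior law of the current covariance.

\begin{thm}[Polynomial form of the filter]\label{main}
Assume H1--H4, and let $K,\varepsilon>0$. There are integers $m,r$ and trace polynomials $Q,q$, depending only on $K,\varepsilon,c,t_0,T,h_1,h_2$, such that the following holds for $\beta=1,2$, all large $n$, and every $Y$ with $\|YY^*/n\|\le K$.
\begin{itemize}
\item[(i)] A matrix $\Sigma$ drawn from the posterior law of $\Sigma_T$ can be coupled with independent copies $\xi_1,\dots,\xi_r$ of $H_1$ so that
\[
\E\,\big\|\Sigma-Q(\Sigma_0,\mathbf B^{(m)},\xi_1,\dots,\xi_r)\big\|_2^2\le\varepsilon .
\]
\item[(ii)] $\big\|\hat\Sigma-q(\Sigma_0,\mathbf B^{(m)})\big\|_2^2\le\varepsilon$.
\end{itemize}
The same holds for the precision matrix $\Sigma_T^{-1}$ and its posterior mean.
\end{thm}

Appendix \ref{apxB} contains the proof. The data need not come from the model. In particular some columns of $Y$ may be artificial, so the theorem also covers priors that are tethered to a target by pseudo-observations.

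When the data do come from the model, the traces in $q$ become deterministic.

\begin{thm}[Optimal risk]\label{risk}
Assume H1--H4. For every $m$ and every polynomial $p$, the limit $\Risk(p)=\lim_n\Risk_n\big(p(\Sigma_0,\mathbf B^{(m)})\big)$ exists and does not depend on $\beta$. Moreover,
\[
\lim_{n\to\infty}\Risk_n(\hat\Sigma)=\Risk^*:=\inf_{m,p}\Risk(p).
\]
The same holds for the estimation of $\Sigma_T^{-1}$.
\end{thm}

This is proved in Appendix \ref{apxC}. It says that a number of matrix products independent of $n$ brings the risk within any prescribed distance of the optimum over all estimators. The problem therefore has no gap between statistical and computational optimality, at any drift speed or concentration ratio. Non-linear shrinkage applies a function to one sample covariance, whereas the optimal filter applies a function to several, which do not commute.

\section{A Riccati equation for the posterior}
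The polynomials of Theorem \ref{main} come from a fixed-point equation that is exact in every dimension.

\begin{dft}[Value function]
Let $\gamma=1+(2-\beta)/n$ and $\rho_t=\frac1n\#\{j:t_j>t\}$, and set
\[
a_t=\exp\int_0^t(\gamma+\rho_s)\,ds,\qquad A_j=\frac{a_{t_j}}n\,y_jy_j^*,\qquad S_t=\sum_{t_j>t}A_j .
\]
For $x>0$, let $\Xi^{t,x}$ solve the equation of H1 from $x$ at time $t$. With the $A_j$ held fixed, define
\[
V_t(x)=-\frac1\kappa\log\E\exp\Big(-\kappa\sum_{t_j>t}\tau\big(A_j\,\Xi^{t,x}_{t_j}\big)\Big),\qquad F_t=\nabla V_t .
\]
\end{dft}

\begin{thm}[Posterior dynamics and dimension-free bounds]\label{riccati}
Assume H1 and H2, with $\Sigma_0>0$ deterministic.
\begin{itemize}
\item[(i)] Given $Y$, the process $X_t=\Sigma_t^{-1}/a_t$ solves, for a new Brownian motion $H$,
\begin{equation}\label{post}
dX_t=X_t^{1/2}\,dH_t\,X_t^{1/2}-X_tF_t(X_t)X_t\,dt .
\end{equation}
\item[(ii)] If $\E_{t,x}$ refers to \eqref{post} started from $x$ at time $t$, then
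\begin{equation}\label{fix}
F_t(x)=S_t-\int_t^TS_s\;\E_{t,x}\big[X_sF_s(X_s)X_s\big]\,x^{-1}\,ds .
\end{equation}
\item[(iii)] $0\le F_t(x)\le S_t$.
\item[(iv)] If $\beta=2$, then for every self-adjoint $\Delta$,
\[
-\|S_t\|\,\|x^{-1}\|\,\|\Delta\|_2^2\le D^2V_t(x)[\Delta,\Delta]\le0 .
\]
\end{itemize}
\end{thm}

The proof is in Appendix \ref{apxA}. Each $S_t$ is a weighted sample covariance of a window ending at $T$. Inserting the crude guess $F_s=S_s$, $X_s=x$ in the right side of \eqref{fix} gives $S_t-\int_t^TS_sxS_s\,ds$, which shows how products of windows arise.

Part (iv) is the central estimate. It implies that a clipped iteration of \eqref{fix} converges at a factorial rate that does not depend on $n$; see \eqref{picard}.

\section{Suboptimality of weighted shrinkage}
Let $(u_i)$ be an orthonormal eigenbasis of $B_w$, chosen as a function of $Y$. The best matrix that is diagonal in this basis is the oracle of \cite{LP,Oriol}, here aimed at the current covariance:
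\[
\Sigma_w^{\mathrm{or}}=\sum_{i=1}^n(u_i^*\Sigma_Tu_i)\,u_iu_i^* .
\]
It uses the unknown $\Sigma_T$, so a priori its risk could even be below the Bayes risk.

\begin{thm}[Weighted shrinkage is never optimal]\label{gap}
Assume H1--H4, and let $\bar w\ge1$. There is $\eta>0$ such that the following holds for all large $n$ and all deterministic weights with $0\le w_j\le\bar w$ and $\frac1N\sum_jw_j=1$.
\begin{itemize}
\item[(i)] There are deterministic intervals $J,J'$ and $\theta\in\R$ such that every random self-adjoint matrix $A$ commuting with $B_w$ satisfies
\[
\Risk_n\big(A+\theta\,[B_w,[B_J,B_{J'}]]\big)\le\Risk_n(A)-\eta .
\]
\item[(ii)] $\Risk_n(\Sigma_w^{\mathrm{or}})\ge\Risk_n(\hat\Sigma)+\eta$.
\end{itemize}
\end{thm}

We prove this in Appendix \ref{apxD}. The admissible weights include rolling windows of length proportional to $N$ and the exponential weights $w_j\propto e^{\alpha j/N}$ of \cite{Oriol}. The correction in (i) is rotation-equivariant and does not involve the eigenvectors of $\Sigma_0$.

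\section{A data-driven implementation}
By Theorem \ref{risk}, one need not solve \eqref{fix}: it is enough to fit a polynomial by least squares. We use a held-out sample, in the spirit of \cite{Lam}, and a single one suffices. Given $m$ and $\delta>0$:
\begin{itemize}
\item[1-] Form $\mathbf B^{(m)}$ without $y_N$. Let $p_1,\dots,p_D$ be the self-adjoint parts of all words of length at most $m$ in these matrices.
\item[2-] Compute $\mathsf G_{ab}=\tau(p_ap_b)$ and $v_a=\frac1ny_N^*p_ay_N$.
\item[3-] Return $\tilde\Sigma_{m,\delta}=\sum_a\theta_ap_a$, where $\theta=(\mathsf G+\delta I)^{-1}v$.
\end{itemize}

\begin{ppt}[Bona fide filter]\label{bona}
Assume H1--H4, with $\Sigma_0$ a multiple of the identity. Then $\|\tilde\Sigma_{m,\delta}-\Sigma_T\|_2^2$ converges in probability to a constant $\ell(m,\delta)$, and
\[
\lim_{m\to\infty}\lim_{\delta\downarrow0}\ell(m,\delta)=\Risk^* .
\]
\end{ppt}

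The proof is in Appendix \ref{apxC}. The procedure uses none of $\Sigma_0,t_0,T$, so the drift speed need not be known. For a general known $\Sigma_0$, the same proof applies once $\Sigma_0$ is added to the letters in step 1.

\section{Conclusion}
For a covariance matrix that follows Brownian motion, the optimal high-dimensional filter is a noncommutative function of window sample covariances. It can be approximated in $O(n^3)$ operations and learned from the data, and it is strictly better than shrinkage with any bounded weights.

The results have limits. The value $\Risk^*$ is characterized variationally, and we have no closed form for it. The proofs give neither a practical bound on the degree of the polynomials nor a numerical value for the gap $\eta$, which may be small when the drift is slow. Optimality is relative to the prior H1 and to Gaussian noise. We do not know whether polynomials remain optimal when $\Sigma_0$ has an arbitrary spectrum and unknown Haar eigenvectors.

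\section{Appendix: Proof of Theorem \ref{riccati}}\label{apxA}
The Itô rules of $H$ are, for any matrix $U$,
\begin{equation}\label{ito}
dH\,U\,dH=\Big(\tau(U)I+\frac{2-\beta}nU^\top\Big)dt,\qquad
\tau(U\,dH)\,dH=\frac{U+(2-\beta)U^\top}{n^2}\,dt .
\end{equation}
If $g_0$ is invertible and $dg=(\frac12dH-\frac\gamma8dt)g$, then $d(g^*g)=g^*\,dH\,g$. By polar decomposition and the conjugation invariance of $H$, the process $g^*g$ is a weak solution of the equation in H1, whose coefficient is locally Lipschitz on the open cone. So the solution is unique, stays positive definite and has all moments. Moreover, for invertible $g$,
\begin{equation}\label{inv}
\Xi^{t,g^*g}\overset{\mathrm{law}}=g^*\,\Xi^{t,I}g .
\end{equation}
It follows that $V_t(x)$ is smooth in $x$, and $C^1$ in $t$ between sampling times.

\subsection{Proof of (i)}
Put $P_t=\Sigma_t^{-1}$. By \eqref{ito}, $dP=-P^{1/2}dH\,P^{1/2}+\gamma P\,dt$, and $\log\det P_t+\tr H_t$ is deterministic. The likelihood $\prod_j(\det P_{t_j})^{\beta/2}\exp(-\frac\beta2y_j^*P_{t_j}y_j)$ is therefore proportional to
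\[
\exp\Big(-\kappa\int_0^T\rho_t\,\tau(dH_t)\Big)\,\exp\Big(-\kappa\sum_j\tau(A_jX_{t_j})\Big).
\]
Tilt the prior by the first factor. By the Cameron--Martin theorem, $H'_t=-H_t-\int_0^t\rho_sI\,ds$ becomes a Brownian motion, and $X=P/a$ satisfies $dX=X^{1/2}dH'X^{1/2}$.

The density process of the second tilt is proportional to
\[
\Lambda_t=\exp\Big(-\kappa V_t(X_t)-\kappa\sum_{t_j\le t}\tau(A_jX_{t_j})\Big).
\]
This is a bounded continuous martingale, with $d\Lambda/\Lambda=-\kappa\,\tau(X^{1/2}F_t(X)X^{1/2}dH')$. Girsanov's theorem gives \eqref{post}. In the same way, the solution of \eqref{post} from $(t,x)$ has the law of $\Xi^{t,x}$ tilted by the exponential in the definition of $V_t(x)$.

\subsection{Proof of (ii)}
Write $x=g^*g$ and use \eqref{inv} in the definition of $V_t$. Replace $g$ by $g(I+\epsilon U)$ and differentiate at $\epsilon=0$. This gives
\[
\operatorname{Re}\tau\big(F_t(x)xU\big)=\sum_{t_j>t}\operatorname{Re}\tau\big(A_j\,\E_{t,x}[X_{t_j}]\,U\big)
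\]
for every $U$. Hence $F_t(x)x=\sum_{t_j>t}A_j\E_{t,x}[X_{t_j}]$. The tilt has a bounded density, so $X$ has all moments and
\[
\E_{t,x}[X_{t_j}]=x-\int_t^{t_j}\E_{t,x}[X_sF_s(X_s)X_s]\,ds .
\]
Here $F$ is bounded by (iii), whose proof below does not use (ii). Summing over $j$ yields \eqref{fix}.

\subsection{Proof of (iii) and (iv)}
We use the following case of Berndtsson's theorem.

\begin{lem}[\cite{Ber98}; Theorem 1.2 of \cite{Ber06}]\label{bern}
Let $\phi(g,Z)$ be plurisubharmonic on $\C^d\times\C^{d'}$, with $\phi(g,e^{i\theta}Z)=\phi(g,Z)$ for all real $\theta$, and let $e^{-\phi(g,\cdot)}$ be integrable for each $g$. Then $g\mapsto-\log\int e^{-\phi(g,Z)}dZ$ is plurisubharmonic.
\end{lem}

Keep $n$ fixed. For an integer $\nu\ge n$ let $\delta=n/\nu$, and consider the Markov chain with steps
\[
x\longmapsto x'=\nu^{-1}x^{1/2}Z^*Zx^{1/2},
\]
where $Z$ is a standard Gaussian $\nu\times n$ matrix. Let $\mathcal W\psi(x)=\E\psi(x')$. An increment is centered, its covariance is $\delta$ times the diffusion matrix of H1, and its fourth moments are $O(\delta^2)$ locally uniformly. With time step $\delta$, the chain thus converges in law to the diffusion as $\nu\to\infty$. This is the diffusion approximation of \cite[Chapter 7, Section 4]{EK}, localized to compact subsets of the open cone.

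Consequently $e^{-\kappa V_t}$ is a pointwise limit of functions $\psi$ built from the constant $1$ by two operations: applying $\mathcal W$, and multiplying by $e^{-\kappa\tau(A_jx)}$, once for each $t_j>t$. Let $S$ be the sum of the $A_j$ used so far. We claim that both operations preserve the following properties.
\begin{itemize}
\item[(a)] $\psi(x)=\int e^{-\kappa\tau(Rx)}\mu(dR)$ for a probability measure $\mu$ on $\{R\ge0\}$ with finite mean, and
\[
-\kappa^{-1}\nabla\psi(x)=\int R\,e^{-\kappa\tau(Rx)}\mu(dR)\le\psi(x)S\qquad\text{for all }x\ge0 .
\]
\item[(b)] If $\beta=2$, then $g\mapsto-\log\psi(g^*g)$ is plurisubharmonic on $\C^{l\times n}$ for every $l$.
\end{itemize}

Multiplication translates $\mu$ by $A_j$ and adds the plurisubharmonic function $\kappa\tau(gA_jg^*)$, so it preserves both.

For $\mathcal W$, the Gaussian integral gives
\[
\mathcal W\psi(x)=\int e(R,x)\,\mu(dR),\qquad e(R,x)=\det(I+\delta Rx)^{-\beta\nu/2}.
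\]
Since $e(R,x)=e(x,R)$, this is the Laplace transform of the law obtained from $\mu$ by one step of the chain. Also
\[
-\kappa^{-1}\nabla_xe(R,x)=R^{1/2}(I+\delta R^{1/2}xR^{1/2})^{-1}R^{1/2}\,e(R,x)\le R\,e(R,x).
\]
Therefore
\[
-\kappa^{-1}\nabla\mathcal W\psi(x)\le\E\int R\,e^{-\kappa\tau(Rx')}\mu(dR)\le\mathcal W\psi(x)\,S,
\]
which is (a). For (b), put $\phi(g)=-\log\psi(g^*g)$. For a standard Gaussian $Z\in\C^{\nu\times l}$, the law of $Zg$ depends only on $g^*g$. Hence
\[
\mathcal W\psi(g^*g)=\mathrm{const}\int_{\C^{\nu\times l}}\exp\big(-\phi(Zg/\sqrt\nu)-\tr Z^*Z\big)\,dZ .
\]
The map $(g,Z)\mapsto Zg$ is holomorphic, so $\phi(Zg/\sqrt\nu)+\tr Z^*Z$ is jointly plurisubharmonic. It is invariant under $Z\mapsto e^{i\theta}Z$, and Lemma \ref{bern} gives (b).

By (a), the function $V=-\kappa^{-1}\log\psi$ is concave, vanishes at $0$, and satisfies $0\le V(x+\Delta)-V(x)\le\tau(S_t\Delta)$ for $\Delta\ge0$. Concavity and these inequalities pass to the limit, which proves (iii) and the upper bound in (iv). The sub-mean value inequality also passes to the limit, by dominated convergence. So for $\beta=2$, the function $V_t(g^*g)$ is plurisubharmonic on invertible matrices. Take $g=x^{1/2}+zx^{-1/2}\Delta$, for which
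\[
g^*g=x+(z+\bar z)\Delta+|z|^2\Delta x^{-1}\Delta .
\]
Applying $\partial_z\partial_{\bar z}$ at $z=0$ gives
\[
D^2V_t(x)[\Delta,\Delta]+\tau\big(F_t(x)\Delta x^{-1}\Delta\big)\ge0 .
\]
Together with (iii), this is the lower bound in (iv). \qed

\section{Appendix: Proof of Theorem \ref{main}}\label{apxB}
The $a_t$ are bounded. After enlarging $K$, we may assume $\|S_0\|\le K$ and $K^{-1}I\le X_0\le KI$. Until the last subsection, the $A_j$ are arbitrary non-negative matrices of rank at most one with $\|S_0\|\le K$. Constants $C$ do not depend on $n$, and all estimates are uniform in the $A_j$.

The proof has five steps:
\begin{itemize}
\item confine the process \eqref{post} to a family of bounded domains;
\item show that the iteration of \eqref{fix} converges uniformly in $n$ when $\beta=2$;
\item show that each iterate is close to a trace polynomial that does not depend on $\beta$;
\item transfer the convergence to $\beta=1$;
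\item read off the posterior.
\end{itemize}

\subsection{Confinement}
The Hessian bound degenerates near the boundary of the cone, so we need domains that the dynamics nearly preserves. Let $dv$ be the uniform law on the unit sphere of $\C^n$, for both values of $\beta$, and put
\[
\mathcal N(x)=\Big(\int\big(v^*(x+x^{-1})v\big)^n\,dv\Big)^{1/n}.
\]
Since $\int|v_1|^{2n}dv=\binom{2n-1}n^{-1}\ge4^{-n}$, we have $\frac14\|x+x^{-1}\|\le\mathcal N(x)\le\|x+x^{-1}\|$. Define
\[
\mathcal D_t=\{x>0:\mathcal N(x)\le2Ke^{(K+4)t}\},\qquad b=24Ke^{(K+4)T},\qquad\mathcal B=\{b^{-1}I\le x\le bI\}.
\]
Then $X_0\in\mathcal D_0$, and each $\mathcal D_t$ lies in the interior of $\mathcal B$.

\begin{lem}\label{conf}
Let $X_t\in\mathcal D_t$, and suppose that $dX_s=X_s^{1/2}dH_sX_s^{1/2}-X_sG_sX_s\,ds$ up to a stopping time $\zeta\le T$, with $G$ adapted and $0\le G_s\le KI$. Then, for $\theta\ge1$ and $s\ge t$,
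\[
\Prob\Big(\sup_{t\le s'\le\zeta}\mathcal N(X_{s'})\ge\theta b/12\Big)\le\theta^{-n},\qquad
\Prob(s\le\zeta,\ X_s\notin\mathcal D_s)\le e^{-n(s-t)} .
\]
In particular, $X$ reaches the boundary of $\mathcal B$ with probability at most $3^{-n}$, and every fixed moment of $\sup_s\|X_s^{\pm1}\|$ is bounded for large $n$.
\end{lem}

\begin{proof}
By \eqref{ito}, $d(X^{-1})=-X^{-1/2}dH\,X^{-1/2}+(\gamma X^{-1}+G)\,ds$. Fix a unit vector $v$ and let $f=v^*(X+X^{-1})v\ge2$. The drift of $f$ is at most $2f+K\le(K+2)f$. Its martingale part is $\tr(U\,dH)$ with $\tr U^*U\le f^2$, so its quadratic variation grows at rate at most $2f^2/n$. Hence the drift of $f^n$ is at most $n(K+3)f^n$. Integrating over $v$, the process $e^{-n(K+3)s}\mathcal N(X_s)^n$, stopped at $\zeta$, is a non-negative supermartingale. Both bounds follow from the maximal inequality. On the boundary of $\mathcal B$ we have $\mathcal N\ge b/4$, which is the case $\theta=3$.
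\end{proof}

\subsection{The iteration, and its convergence for $\beta=2$}
Let $\pi(x)$ be obtained by clipping the eigenvalues of $x$ to $[b^{-1},b]$. Let $\Pi(A)$ be obtained by clipping the eigenvalues of $\frac12(A+A^*)$ to $[0,K]$. An $L$-Lipschitz real function acts on self-adjoint matrices as an $L$-Lipschitz map for $\|\cdot\|_2$. So $\pi$, $\pi^{1/2}$, $\pi^{-1}$ and $\Pi$ are Lipschitz uniformly in $n$, where powers of $\pi$ are matrix powers.

A \emph{field} is a measurable family of maps $G_t:\mathcal B\to\{0\le A\le KI\}$ that are $\|\cdot\|_2$-Lipschitz uniformly in $t$, with a constant that may depend on $n$. By Theorem \ref{riccati}(iii), $F$ is a field. For a field $G$, let $M_s^G(x)=\pi(x)G_s(\pi(x))\pi(x)$, and let $X^G$ solve
\begin{equation}\label{clip}
dX_s=\pi(X_s)^{1/2}dH_s\,\pi(X_s)^{1/2}-M_s^G(X_s)\,ds .
\end{equation}
All these processes are driven by the same $H$ as \eqref{post}. Set
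\begin{equation}\label{Phi}
(\Phi G)_t(x)=\Pi\Big(S_t-\int_t^TS_s\,\E_{t,x}\big[M_s^G(X_s^G)\big]\,x^{-1}ds\Big),
\end{equation}
and $d_t(G,G')=\sup_{x\in\mathcal D_t}\|G_t(x)-G'_t(x)\|_2$.

In the next lemma, only one of the two fields needs a controlled Lipschitz constant. This is what will let us treat the real case.

\begin{lem}\label{stab}
Let $G$ be an $L$-Lipschitz field and $G'$ any field. Then $\Phi G$ is a $C_L$-Lipschitz field, and for $x\in\mathcal D_t$,
\begin{equation}\label{stabeq}
\sup_{s\ge t}\E_{t,x}\|X_s^G-X_s^{G'}\|_2^2+d_t(\Phi G,\Phi G')^2\le C_L\Big(\frac1n+\int_t^Td_s(G,G')^2ds\Big).
\end{equation}
Moreover, for large $n$, with $X$ the solution of \eqref{post},
\begin{equation}\label{almost}
\sup_td_t(F,\Phi F)^2\le C/n,\qquad\E_{0,X_0}\big\|X_T^{\pm1}-\pi(X_T^F)^{\pm1}\big\|_2^2\le C/n .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{ito}, $\E\|UH_1U'\|_2^2\le2\|U\|_2^2\|U'\|_2^2$ for deterministic $U,U'$. So the noise coefficient of \eqref{clip} is Lipschitz in mean square, uniformly in $n$. For the drifts,
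\[
\|M_s^G(X_s^G)-M_s^{G'}(X_s^{G'})\|_2\le C_L\|X_s^G-X_s^{G'}\|_2+b^2d_s(G,G')+b^2K\,\mathbf 1\{X_s^{G'}\notin\mathcal D_s\}.
\]
Lemma \ref{conf} applies to $X^{G'}$ until it reaches the boundary of $\mathcal B$. Hence
\[
\int_t^T\Prob(X_s^{G'}\notin\mathcal D_s)\,ds\le\frac1n+T3^{-n}.
\]
Gronwall's lemma now bounds the first term of \eqref{stabeq}. Inserting the drift inequality in \eqref{Phi}, with $\|S_s\|\le K$ and $\|x^{-1}\|\le b$, bounds the second.

The same argument, with one field and two starting points $x,x'\in\mathcal B$, bounds the mean square distance of the solutions by $C_L\|x-x'\|_2^2$. Since $\|M^G\|\le b^2K$, it follows that $\Phi G$ is $C_L$-Lipschitz.

Finally, $X$ and $X^F$, started in $\mathcal D_t$, coincide and stay in $\mathcal B$ outside an event of probability at most $3^{-n}$. By the moment bounds of Lemma \ref{conf} and the Cauchy--Schwarz inequality, this event contributes an exponentially small amount. With \eqref{fix} and $\Pi(F_t(x))=F_t(x)$, this gives \eqref{almost}.
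\end{proof}

Define $G^0=0$ and $G^{k+1}=\Phi G^k$. Each $G^k$ is Lipschitz uniformly in $n$.

Suppose $\beta=2$. By Theorem \ref{riccati}(iv), $F$ is $Kb$-Lipschitz on the convex set $\mathcal B$. Lemma \ref{stab} with $G=F$ gives
\[
d_t(F,G^{k+1})^2\le\frac Cn+C\int_t^Td_s(F,G^k)^2ds,
\]
where $C$ does not depend on $k$. By induction,
\begin{equation}\label{picard}
\sup_td_t(F,G^k)^2\le\varepsilon_k+\frac{Ce^{CT}}n,\qquad\varepsilon_k:=K^2\frac{(CT)^k}{k!}.
\end{equation}

\subsection{The iterates are close to trace polynomials}
Consider a matrix-valued function $f$ of a fixed number of self-adjoint matrices, defined for each $n$ and $\beta$. Adapting \cite{Jekel}, we call $f$ \emph{approximable} if, for all $R,\epsilon>0$, a single trace polynomial is within $\epsilon$ of $f$ in operator norm, for $\beta=1,2$, all large $n$, and all arguments of norm at most $R$.

Trace polynomials are Lipschitz in operator norm on such balls, uniformly in $n$. So approximable functions are closed under sums, products, adjoints and composition. By the Weierstrass theorem, they are closed under continuous functional calculus.

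Let $\xi$ be a tuple of independent copies of $H_1$. By \eqref{ito}, the generator of the corresponding Brownian motions maps trace polynomials in $(\mathbf x,\xi)$ to combinations of trace polynomials. Indeed, for $\beta=1$ the transpose of a word is the reversed word. The generator lowers the degree in $\xi$ by two, and up to coefficients of order $1/n$ it depends on neither $n$ nor $\beta$; compare \cite{DHK}. Its exponential series terminates. Hence every trace polynomial $Q$ satisfies
\begin{equation}\label{wick}
\E\,Q(\mathbf x,\xi)=Q^\circ(\mathbf x)+O(1/n)
\end{equation}
in operator norm, uniformly on balls, for a trace polynomial $Q^\circ$ that does not depend on $\beta$. Also $\Prob(\|H_1\|>3)\to0$, and $\|H_1\|$ has bounded moments \cite{AGZ}. It follows that $\E f(\mathbf x,\xi)$ is approximable whenever $f$ is approximable and uniformly bounded in operator norm.

Cut each of $[0,t_0]$ and $[t_0,T]$ into $2^l$ equal parts. Let $h$ be the mesh of this grid and $\underline s$ the largest grid point not exceeding $s$. Let $\mathbf S$ be the tuple of the $S_u$ at grid points $u$, and $\xi$ the tuple of normalized increments of $H$ along the grid.

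\begin{lem}\label{euler}
For each $k$ and each grid, there are approximable functions $\tilde G^k_u(x,\mathbf S)$ and $\tilde X^k_u(x,\mathbf S,\xi)$ such that, for all $s\in[0,T]$ and $x\in\mathcal B$,
\[
\|G_s^k(x)-\tilde G^k_{\underline s}\|_2^2+\E_{0,x}\|X_s^{G^k}-\tilde X^k_{\underline s}\|_2^2\le C_k\,(h+1/n).
\]
\end{lem}

\begin{proof}
Let $\tilde G^0=0$. Given $\tilde G^k$, let $\tilde X^k$ be the Euler scheme for \eqref{clip} on the grid, with field $\tilde G^k$. At grid points, define $\tilde G^{k+1}$ by \eqref{Phi}, replacing $S_s$ by $S_{\underline s}$, $x^{-1}$ by $\pi(x)^{-1}$, and $M_s^G(X_s^G)$ by $M_{\underline s}^{\tilde G^k}(\tilde X^k_{\underline s})$. This uses finitely many of the operations above, and the quantities averaged have norm at most $b^2K$. So all these functions are approximable.

Let $e_k=\sup_{s,x}\|G_s^k(x)-\tilde G_{\underline s}^k(x)\|_2^2$. Start $X^{G^k}$ from $(t,x)$ and $\tilde X^k$ from $(\underline t,x)$, and put $f(s)=\E\|X_s^{G^k}-\tilde X_{\underline s}^k\|_2^2$. The coefficients are bounded, so the intervals $[\underline t,t]$ and $[\underline s,s]$ contribute $O(h)$ to $f(s)$. As $G^k$ is Lipschitz uniformly in $n$,
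\[
f(s)\le C(h+e_k)+C_k\int_t^sf(s')\,ds' .
\]
Thus $f\le C_k(h+e_k)$. Moreover $S_{\underline s}-S_s$ has norm at most $K$ and rank at most $Cnh+1$, so $\|S_{\underline s}-S_s\|_2^2\le C(h+1/n)$. Comparing the definitions of $G^{k+1}$ and $\tilde G^{k+1}$ gives $e_{k+1}\le C_k(e_k+h+1/n)$. Since $e_0=0$, the lemma follows by induction.
\end{proof}

\subsection{The case $\beta=1$}
Let the $A_j$ be real. The same $A_j$ define both a real and a complex problem. We mark the objects of the complex one by a superscript $\C$, and restrict them to real $x$. In this subsection, $\Phi$, $F$, $G^k$ and $d_t$ are those of the real problem.

Complex conjugation preserves the law of the complex $H$, so $V_t^\C(\bar x)=V_t^\C(x)$. Thus $F^\C$ is real at real points, and it is a real field with Lipschitz constant $Kb$. By Lemma \ref{euler}, $G^k$ and $G^{k,\C}$ are approximated, to any accuracy, by the same trace polynomials. So $\sup_td_t(G^k,G^{k,\C})\to0$ for each $k$, and \eqref{picard} gives
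\begin{equation}\label{ref}
\sup_td_t(F^\C,G^k)^2\le\varepsilon_k+o(1).
\end{equation}
Now
\[
d_t(\Phi F^\C,F^\C)\le d_t(\Phi F^\C,\Phi G^k)+d_t(G^{k+1},F^\C).
\]
Apply Lemma \ref{stab} with $G=F^\C$, then let $n\to\infty$ and $k\to\infty$. This shows that $\sup_td_t(\Phi F^\C,F^\C)\to0$. So the complex solution nearly solves the real equation. By \eqref{almost} and Lemma \ref{stab} again,
\[
d_t(F^\C,F)^2\le o(1)+2\,d_t(\Phi F^\C,\Phi F)^2\le o(1)+C\int_t^Td_s(F^\C,F)^2ds .
\]
Gronwall's lemma gives
\begin{equation}\label{real}
\sup_td_t(F^\C,F)\to0 .
\end{equation}

\subsection{End of the proof}
Both \eqref{ref} and \eqref{real} also hold for $\beta=2$, where $F^\C=F$. Use Lemma \ref{stab} to compare $X^F$ and $X^{G^k}$ with $X^{F^\C}$. With \eqref{almost} and Lemma \ref{euler}, we get
\[
\E\big\|X_T^{\pm1}-\pi(\tilde X_T^k)^{\pm1}\big\|_2^2\le C\varepsilon_k+C_kh+o(1).
\]
Choose $k$ large, and then $h$ small. The function $\pi(\tilde X_T^k)^{\pm1}$ of $(X_0,\mathbf S,\xi)$ is bounded and approximable. So it is as close as we wish, in mean square, to a trace polynomial.

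It remains to change variables. The matrix $X_0=\Sigma_0^{-1}$ is a uniform limit of polynomials in $\Sigma_0$. By H3, $a_t$ converges uniformly to a continuous function that does not depend on $\beta$. So for $m$ and $n$ large, each $S_u$ is as close as we wish, in operator norm, to a fixed linear combination of the entries of $\mathbf B^{(m)}$. By Theorem \ref{riccati}(i), $a_TX_T$ has the posterior law of $\Sigma_T^{-1}$. This proves (i), for the covariance and for the precision. Part (ii) follows by Jensen's inequality and \eqref{wick}, with $q=Q^\circ$. \qed

\section{Appendix: Proofs of Theorem \ref{risk} and Proposition \ref{bona}}\label{apxC}

\begin{lem}\label{mom}
Assume H1--H4. The variables $\sup_t\|\Sigma_t^{\pm1}\|$ and $\|YY^*/n\|$ are below a constant with probability tending to one, and each of their moments is bounded for large $n$. If $p$ is a fixed word in matrices $\Sigma_s^{\pm1}$ and $B_J$, then $\tau(p)$ converges in probability to a constant that does not depend on $\beta$.
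\end{lem}

\begin{proof}
The bounds on $\Sigma$ are Lemma \ref{conf} with $G=0$. Given the path of $\Sigma$, the columns of $Y$ are independent Gaussian vectors with covariance at most $\sigma^2I$, where $\sigma^2=\sup_t\|\Sigma_t\|$. Adding a suitable independent centered Gaussian matrix turns $Y$ into $\sigma Z$, with $Z$ standard. By Jensen's inequality, $\E[\|Y\|^r\,|\,\Sigma]\le\sigma^r\E\|Z\|^r\le(C\sigma\sqrt n)^r$ for $1\le r\le n$. The bounds on $Y$ follow.

Apply Lemma \ref{euler} with $k=0$ and $x=\Sigma_0$. In the word $p$, and in each $y_j=\Sigma_{t_j}^{1/2}z_j$, replace $\Sigma_s$ by $\pi(\tilde X^0_{\underline s})$. The new data matrix $\tilde Y$ obeys the same norm bounds as $Y$, and
\[
n^{-2}\,\E\tr(Y-\tilde Y)(Y-\tilde Y)^*\le Ch+o(1).
\]
So $\tau(p)$ changes by at most $C\sqrt h+o(1)$ in $L^1$. The new word is an approximable function of $\Sigma_0$, of independent GOE or GUE matrices, and of independent white Wishart matrices formed from blocks of the $z_j$. These matrices are asymptotically free, with the same limiting laws for $\beta=1,2$ \cite{AGZ,CS}. So the trace of the new word converges in probability to a constant. Letting $h\to0$ concludes.
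\end{proof}

\subsection{Proof of Theorem \ref{risk}}
Lemma \ref{mom} and uniform integrability show that $\Risk(p)$ exists and does not depend on $\beta$. By optimality of $\hat\Sigma$, we have $\limsup\Risk_n(\hat\Sigma)\le\Risk^*$.

Choose $K$ with $\Prob(\|YY^*/n\|>K)\to0$, and take $q$ from Theorem \ref{main}(ii). Replace each trace in $q$ by its limit, and call the resulting polynomial $p$. By Lemma \ref{mom}, $\E\|p-\hat\Sigma\|_2^2\le\varepsilon+o(1)$. Since $\Risk_n(p)=\Risk_n(\hat\Sigma)+\E\|p-\hat\Sigma\|_2^2$, we get $\liminf\Risk_n(\hat\Sigma)\ge\Risk^*-\varepsilon$. The argument for $\Sigma_T^{-1}$ is identical. \qed

\subsection{Proof of Proposition \ref{bona}}
The vector $z_N$ is independent of $\Sigma_T$ and of the $p_a$, and $t_N=T$. So $v_a-\tau(\Sigma_Tp_a)$ is centered, with variance $O(1/n)$. Removing $y_N$ changes each word by a matrix of bounded rank, and so does not affect the limits in Lemma \ref{mom}. Hence $(\mathsf G,v)$ converges in probability to some $(\mathsf G^\infty,v^\infty)$. The loss of $\sum_a\theta_ap_a$ converges, locally uniformly in $\theta$, to
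\[
\lim_n\E\tau(\Sigma_T^2)-2\,\theta\cdot v^\infty+\theta\cdot\mathsf G^\infty\theta .
\]
This quadratic function is non-negative. Its value at the ridge minimizer $(\mathsf G^\infty+\delta I)^{-1}v^\infty$ therefore tends to its minimum as $\delta\downarrow0$. The spans of the words increase with $m$ and exhaust the polynomials in the dyadic windows. Taking self-adjoint parts does not increase the loss, and a scalar $\Sigma_0$ is not needed as a letter. So the minima decrease to $\Risk^*$. \qed

\section{Appendix: Proof of Theorem \ref{gap}}\label{apxD}
Write $\Omega=[B_w,[B_J,B_{J'}]]$. This matrix is self-adjoint and orthogonal to every matrix that commutes with $B_w$. By Lemma \ref{mom}, $\E\|\Omega\|_2^2\le C$. The main point is that $\Omega$ is correlated with $\Sigma_T$.

\begin{lem}\label{corr}
Every sequence of admissible weights has a subsequence along which $\E\tau(\Sigma_T\Omega)$ has a non-zero limit, for some fixed intervals $J,J'$.
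\end{lem}

\begin{proof}
By scaling, assume $\tau(\Sigma_0)\to1$. View the weights as step functions on $(t_0,T]$. Along a subsequence, they converge weak-$*$ to a bounded function $w$ with mean $1$.

\emph{Moments of the path.} For a word $U$ in the $\Sigma_s$, let $\varphi(U)=\lim\E\tau(U)$. By Lemma \ref{mom}, expectations of products of traces factorize in the limit. The convergence is uniform in the times, because $\E\|\Sigma_t-\Sigma_s\|_2^2\le C|t-s|$. Let $U,U'$ be words in $(\Sigma_r)_{r\le s}$, and let $t\ge s$. The martingale property and \eqref{ito} give
\begin{equation}\label{rules}
\begin{aligned}
\varphi(\Sigma_tU)&=\varphi(\Sigma_sU),\\
\varphi(\Sigma_tU\Sigma_tU')&=\varphi(\Sigma_sU\Sigma_sU')+(t-s)\,\varphi(\Sigma_sU)\,\varphi(\Sigma_sU').
\end{aligned}
\end{equation}
Put $\mu(s)=\varphi(\Sigma_s^2)$ and $\chi(s)=\varphi(\Sigma_s^3)-\mu(s)^2$. By \eqref{ito}, $\mu'=1$ and $\frac d{ds}\varphi(\Sigma_s^3)=3\mu(s)$, so $\chi'=\mu$. The Cauchy--Schwarz inequality gives $\chi(0)\ge0$, and hence $\chi(s)>0$ for $s>0$.

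For $s<t$, the rules \eqref{rules} give
\begin{align}
\varphi(\Sigma_T\Sigma_s\Sigma_t)=\varphi(\Sigma_T\Sigma_t\Sigma_s)&=\chi(s)+\mu(s)\mu(t),\label{three}\\
\varphi(\Sigma_T\Sigma_r[\Sigma_s,\Sigma_t])&=(t-r\vee s)_+\,\chi(r\wedge s).\label{four}
\end{align}
To check \eqref{four} for $r\le t$, replace $\Sigma_T$ by $\Sigma_t$ and apply \eqref{rules} between the times $r\vee s$ and $t$. The terms of degree four cancel. What remains is
\[
(t-r\vee s)\big(\varphi(\Sigma_{r\vee s}^2\Sigma_{r\wedge s})-\mu(r)\mu(s)\big),
\]
and \eqref{three} identifies it. For $r>t$, the left side of \eqref{four} equals $\varphi\big((\Sigma_t^2+(r-t)\Sigma_t)[\Sigma_s,\Sigma_t]\big)=0$.

\emph{The correlation.} Let $J,J'\subset(t_0,T]$ be disjoint, with $J$ to the left of $J'$, and write $x_j=y_jy_j^*$. Then
\[
\tau(\Sigma_T\Omega)=\frac2{n^3}\operatorname{Re}\sum_i\ \sum_{t_j\in J}\ \sum_{t_l\in J'}w_i\,\tau(\Sigma_Tx_i[x_j,x_l]).
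\]
Given the path, Wick's formula reads
\[
\E[x_jUx_j]=n\,\tau(\Sigma_{t_j}U)\,\Sigma_{t_j}+\Sigma_{t_j}\big(U+(2-\beta)U^\top\big)\Sigma_{t_j}.
\]
Put $(r,s,t)=(t_i,t_j,t_l)$. There are three kinds of terms.
\begin{itemize}
\item If $i\notin\{j,l\}$, the expected trace is \eqref{four} up to $o(1)$.
\item If $i=j$, it is $n\big(\varphi(\Sigma_T\Sigma_s\Sigma_t)-\mu(s)^2\big)+o(n)$.
\item If $i=l$, it is $n\big(\mu(s)\mu(t)-\varphi(\Sigma_T\Sigma_t\Sigma_s)\big)+o(n)$.
\end{itemize}
With $\lambda=1/(c(T-t_0))$ and \eqref{three}, we obtain $\E\tau(\Sigma_T\Omega)\to2\lambda^2\int_J\int_{J'}\mathcal K(s,t)\,dt\,ds$, where
\[
\mathcal K(s,t)=\lambda\int_{t_0}^t(t-r\vee s)\,\chi(r\wedge s)\,w(r)\,dr+w(s)\big(\chi(s)+(t-s)\mu(s)\big)-w(t)\chi(s).
\]

\emph{The kernel does not vanish.} Suppose the limit is zero for all $J,J'$. Then $\mathcal K=0$ almost everywhere on $\{s<t\}$. Since $\chi(s)>0$, we can solve this equation for $w(t)$, and so $w$ has a $C^1$ version on $(t_0,T)$. For this version $\mathcal K$ vanishes identically. Using $\chi'=\mu$ and $\mu'=1$,
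\[
0=\partial_s\partial_t\mathcal K(s,t)=\mu(s)\Big(\lambda\int_s^tw(r)\,dr+w'(s)-w'(t)\Big)+w(s).
\]
Letting $t\downarrow s$ gives $w(s)=0$ for all $s$, although $w$ has mean $1$. This is a contradiction.
\end{proof}

Arguing by contradiction along subsequences, Lemma \ref{corr} yields $\eta>0$ with the following property. For all large $n$ and all admissible $w$, some intervals $J,J'$ satisfy
\begin{equation}\label{eta}
\big(\E\tau(\Sigma_T\Omega)\big)^2\ge2\eta\,\E\|\Omega\|_2^2>0 .
\end{equation}

\subsection{Proof of (i)}
If $A$ commutes with $B_w$, then $\tau(A\Omega)=0$, and so
\[
\Risk_n(A+\theta\Omega)=\Risk_n(A)-2\theta\,\E\tau(\Sigma_T\Omega)+\theta^2\,\E\|\Omega\|_2^2 .
\]
Take $\theta=\E\tau(\Sigma_T\Omega)/\E\|\Omega\|_2^2$ and use \eqref{eta}.

\subsection{Proof of (ii)}
Let $\mathsf D(A)=\sum_i(u_i^*Au_i)u_iu_i^*$. This is an orthogonal projection determined by $Y$, and $\Sigma_w^{\mathrm{or}}=\mathsf D(\Sigma_T)$. Conditioning on $Y$ gives
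\[
\Risk_n(\Sigma_w^{\mathrm{or}})=\Risk_n(\hat\Sigma)+\E\|\hat\Sigma-\mathsf D(\hat\Sigma)\|_2^2-\E\|\mathsf D(\Sigma_T-\hat\Sigma)\|_2^2 .
\]
Since $\mathsf D(\Omega)=0$ and $\Omega$ is a function of $Y$, we have $\E\tau(\Sigma_T\Omega)=\E\tau\big((\hat\Sigma-\mathsf D(\hat\Sigma))\Omega\big)$. By \eqref{eta} and the Cauchy--Schwarz inequality, the second term on the right is at least $2\eta$.

It remains to show that the last term tends to zero, uniformly in $w$. By Lemma \ref{mom}, we may restrict to $\|YY^*/n\|\le K$. For such $Y$, Theorem \ref{main}(i) gives
\[
\E\big[\|\mathsf D(\Sigma_T-\hat\Sigma)\|_2^2\,\big|\,Y\big]\le2\varepsilon+\frac2n\sum_{i=1}^n\Var_\xi(u_i^*Qu_i).
\]
The derivative of $u_i^*Qu_i$ with respect to $\xi_a$, in a direction $\Delta$, is at most $\|\Delta\|\le(\tr\Delta^2)^{1/2}$ times a fixed polynomial in $\|\xi_1\|,\dots,\|\xi_r\|$. In orthonormal coordinates for the unnormalized trace, each $\xi_a$ has variance $2/(\beta n)$. The Gaussian Poincaré inequality therefore bounds each variance by $C_Q/n$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. \qed

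\end{document}
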